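# Lyapunov Event-Triggered Stabilization Beyond the Angle Condition: Worst-Case Optimal Inter-Event Times for Smooth Affine Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** By a theorem of Proskurnikov and Mazo, a control Lyapunov function $V$ with a known convergence rate yields an event-triggered controller that keeps a fraction $\sigma<1$ of this rate, with a dwell-time bound of order $(1-\sigma)^2$. The theorem requires the closed-loop velocity $\bar F$ to satisfy $|V'||\bar F|+|\bar F|^2\le M|V'\bar F|$. We consider affine systems with $C^{1,1}$ vector fields, a closed convex input set and a locally bounded, possibly discontinuous feedback. After a redesign of the feedback, the term $|V'||\bar F|$ can be deleted, for any $V\in C^{1,1}$ and any continuous rate function $\gamma$. If $V\in C^{2,1}$ and $\gamma\circ V\in C^{1,1}$, the dwell-time bound improves to order $\sqrt{1-\sigma}$, and $|\bar F|\le M|V'|$ alone gives a non-Zeno controller with explicit state-dependent inter-event times. Polynomial examples show that the condition and the estimates are optimal in the worst case among all piecewise constant inputs. Corresponding results are proved for $C^{1,\alpha}$ vector fields.

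## I. Introduction

Since the work of Artstein [1] and Sontag [2], control Lyapunov functions (CLFs) have been a standard means of turning a decay inequality into a stabilizing feedback. A digital controller holds its input constant between updates, and event-triggered control [3] makes an update only when a monitored inequality is about to fail. For implementation, the updates must be separated by a positive *dwell time*.

Proskurnikov and Mazo [4] showed that this is possible without input-to-state stability (ISS), while keeping any fraction $\sigma<1$ of the continuous-time convergence rate. Their theorem rests on a non-degeneracy assumption with two parts. The closed-loop velocity must be bounded by a multiple of the CLF's gradient, and it must cross the level sets at an angle bounded away from zero. The second part excludes, for instance, loops whose damping is of higher order than their rotation.

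This paper asks how much of the angle condition is needed, and how often the input must be updated. We keep the triggering rule of [4] and change the input that is held.

- Theorem 1 gives a locally uniform dwell time under a scale of conditions $(S_\alpha)$, $0\le\alpha\le1$, for any continuous rate function. Condition $(S_0)$ is that of [4] and applies to non-affine systems. The weaker conditions with $\alpha>0$ apply to affine $C^{1,\alpha}$ systems with a closed convex input set and a locally bounded feedback.
- Theorem 2 treats these affine systems with no angle condition, assuming more smoothness of the CLF and of the rate. It bounds every inter-event time from below and replaces $(1-\sigma)^2$ by $(1-\sigma)^{1/(1+\alpha)}$.
- Theorem 3 and Appendix B give matching impossibility results for particular families of systems. In particular, when $(S_1)$ fails, a polynomial system may admit no convergent nonzero solution with bounded average update frequency.

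Section II recalls earlier results and states the problem. Section III presents the controllers, Section IV gives examples, and Section V concludes. The appendices prove the key lemmas and discuss the assumptions.

## II. Preliminaries and Problem Setup

A map is $C^{k,\alpha}$ if its $k$th derivative is locally $\alpha$-Hölder. The gradient $V'(x)$ is a row vector. We write $A\asymp B$ if $A/B$ lies between two positive constants.

### A. CLF with known convergence rate

Consider the system
$$\dot x=F(x,u),\qquad x\in\mathbb R^d,\quad u\in U\subseteq\mathbb R^m.\tag{1}$$
Let $\gamma:[0,\infty)\to[0,\infty)$ be continuous and positive on $(0,\infty)$. Let $V\in C^1$ be positive definite and radially unbounded, and put $W(x,u)=V'(x)F(x,u)$.

**Definition 1** [4]. $V$ is a *$\gamma$-stabilizing CLF* with feedback $\mathfrak U:\mathbb R^d\to U$ if
$$W(x,\mathfrak U(x))\le-\gamma(V(x))\quad\forall x,\qquad F(0,\mathfrak U(0))=0.\tag{2}$$

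Such $V,\gamma,\mathfrak U$ are fixed throughout, and $\mathfrak U$ may be discontinuous. With $\bar F(x)=F(x,\mathfrak U(x))$, denote
$$p(x)=|V'(x)|,\qquad q(x)=|\bar F(x)|,\qquad w(x)=-V'(x)\bar F(x).\tag{3}$$
For $x\ne0$ we have $0<\gamma(V)\le w\le pq$.

Given $\sigma\in(0,1)$, the control goal is
$$\tfrac{d}{dt}V(x(t))\le-\sigma\gamma(V(x(t))).\tag{4}$$
With $\Gamma(s)=\int_1^s dv/\gamma(v)$, it implies, as long as $x(t)\neq0$, that
$$\Gamma(V(x(t)))\le\Gamma(V(x(0)))-\sigma t.\tag{5}$$

### B. CLF and event-triggered control

For a map $\mathfrak K:\mathbb R^d\to U$ with $\mathfrak K(0)=\mathfrak U(0)$, consider the algorithm
$$\begin{gathered}u(t)=\mathfrak K(x_n)\ \text{ on }[t_n,t_{n+1}),\qquad x_n=x(t_n),\quad t_0=0,\\ t_{n+1}=\inf\{t>t_n:\ W(x(t),\mathfrak K(x_n))=-\sigma\gamma(V(x(t)))\},\end{gathered}\tag{6}$$
where $t_{n+1}=\infty$ if $x_n=0$ or the set is empty. A solution is *Zeno* if the $t_n$ have a finite limit. Its *dwell time* is $\inf_n(t_{n+1}-t_n)$. The dwell time is *locally uniformly positive* if it is bounded away from zero on each compact set of initial states.

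For $\alpha\in[0,1]$ and $x\ne0$, define
$$\mu_\alpha(x)=\frac{p(x)q(x)^{1+\alpha}+q(x)^2}{w(x)}.\tag{7}$$

**Condition $(S_\alpha)$.** The function $\mu_\alpha$ is bounded on every bounded subset of $\mathbb R^d\setminus\{0\}$.

Since $w\le pq$, each $(S_\alpha)$ implies that
$$\text{on every bounded set, }\ q\le Mp\ \text{ for some constant }M.\tag{8}$$
Hence $q$ is locally bounded, and $(S_\alpha)$ becomes weaker as $\alpha$ grows. By [4, Lemma 1], $(S_0)$ is the non-degeneracy assumption of [4]. Condition $(S_1)$ only asks that $q^2/w$ be bounded on bounded sets.

Theorem 1 of [4] assumes the following:

- $V'$ and the maps $F(\cdot,u)$ are locally Lipschitz;
- the Lipschitz constant of $F(\cdot,\mathfrak U(x))$ on $\{y:V(y)\le V(x)\}$ is locally bounded in $x$;
- $\gamma$ is non-decreasing or $C^1$;
- $(S_0)$ holds.

It concludes that (6) with $\mathfrak K=\mathfrak U$ has a locally uniformly positive dwell time. The bound obtained there is of order $(1-\sigma)^2$ as $\sigma\to1$.

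Hertneck, Linsenmayer and Allgöwer [5], [6] build on the same estimates and obtain longer sampling periods by relaxing (4) to an averaged criterion. Ong and Cortés [7] enforce only a bound such as (5), but, like [3], need an ISS Lyapunov function and a locally Lipschitz feedback. Emulation of exponentially stabilizing feedback is studied in [8]. Kishida [9] chooses the held input by maximizing slack. The resulting guarantee uses a fixed margin, and decay is not enforced where that margin is unavailable. The redesign methods of [10], [11] use series expansions in the sampling period and a smooth feedback. To our knowledge, no earlier result provides (4) with a positive dwell time under $(S_1)$ alone.

### C. Problem setup

**Problem.** Without assuming $(S_0)$, find $\mathfrak K$ such that (6) provides (4), and determine the best inter-event times that can be guaranteed in terms of $\sigma,p,q,w$.

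## III. Event-Triggered and Self-Triggered Controller Designs

### A. The inter-sampling behavior of solutions

**Assumption 1.** The gradient $V'$ is locally Lipschitz. For each $R>0$, the maps $F(\cdot,\mathfrak U(z))$ with $|z|\le R$ have a common Lipschitz constant on the ball $|x|\le R$.

This is slightly stronger than the Lipschitz hypothesis of [4], which concerns sublevel sets only. The requirement on $F$ holds whenever $\mathfrak U$ is locally bounded and $F'_x$ is continuous on $\mathbb R^d\times\mathbb R^m$. The next assumption is used only when $\alpha>0$.

**Assumption 2.** $F(x,u)=f(x)+g(x)u$ with $f,g\in C^{1,\alpha}$, the set $U$ is closed and convex, and $\mathfrak U$ is locally bounded.

For $x\ne0$ let $D_x=\{y:|y-x|\le|x|/2\}$. Let $U_x=\mathfrak U(D_x)$ if $\alpha=0$, and let $U_x$ be the closed convex hull of $\mathfrak U(D_x)$ if $\alpha>0$. In both cases $U_x\subseteq U$, and $F(\cdot,u)$ is locally Lipschitz for $u\in U_x$.

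Denote by $\xi(t)=\xi(t|x,u)$ the solution of (1) with constant input $u$ and $\xi(0)=x$. We say that *$u$ can be held at $x$ for time $\tau$* if $\xi$ exists on $[0,\tau]$ and
$$W(\xi(t),u)<-\sigma\gamma(V(\xi(t)))\qquad\forall t\in[0,\tau].\tag{9}$$

### B. Dwell time positivity

The following lemma is proved in Appendix A.

**Lemma 1.** Let Assumption 1 and $(S_\alpha)$ hold for some $\alpha\in[0,1]$. If $\alpha>0$, let Assumption 2 hold too. Then for all $\sigma\in(0,1)$ and $R\ge1$ there is $\tau>0$ such that, whenever $0<|x|\le R$, some $u\in U_x$ can be held at $x$ for time $\tau$.

**Theorem 1.** Under the assumptions of Lemma 1, for each $\sigma\in(0,1)$ there is a feedback $\mathfrak K$ such that all solutions of (1), (6) are forward complete and satisfy (4), and the dwell time is locally uniformly positive.

*Proof.* For $x\neq0$, let $\mathfrak K(x)$ be an input given by Lemma 1 with $R=\lceil|x|\rceil$. If $x_n\ne0$, inequality (4) is strict at $t_n$, and by continuity it holds until the next event. Thus $V$ does not increase, and the solution cannot escape between events. If $x_n=0$, the solution stays at the origin.

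Solutions starting in a compact set remain in one compact sublevel set of $V$, so they use only finitely many values of $R$. The least of the corresponding numbers $\tau$ bounds all their inter-event times from below. ∎

Theorem 1 needs neither monotonicity nor differentiability of $\gamma$, even for non-affine systems ($\alpha=0$).

### C. Inter-event times without an angle condition

We now assume only (8), which is the first part of the non-degeneracy assumption of [4]. Put $\bar\mu_\alpha(x)=\sup_{D_x}\mu_\alpha$. By (8) and $w\ge\gamma(V)$, this function is bounded on compact sets that do not contain the origin. The next lemma is also proved in Appendix A.

**Lemma 2.** Let $\alpha\in(0,1]$, let Assumption 2 and (8) hold, and let $V\in C^{2,\alpha}$ and $\gamma\circ V\in C^{1,1}$. For each $R\ge1$ there are $c,C>0$ with the following property. For all $\sigma\in(0,1)$ and $0<|x|\le R$, some $u\in U_x$ can be held at $x$ for time
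$$\tau_\sigma(x)=c\,\min\left\{1,\left(\frac{1-\sigma}{\bar\mu_\alpha(x)}\right)^{\frac1{1+\alpha}}\right\},\tag{10}$$
and $|\xi(t|x,u)-x|\le Ct|x|$ for $0\le t\le c$.

The condition on $\gamma\circ V$ holds if $\gamma\in C^{1,1}$. It also holds if $\gamma(v)$ is a multiple of $v^k$ with $k\ge1$, because $|V'|^2/V$ is bounded on bounded subsets of $\mathbb R^d\setminus\{0\}$.

**Theorem 2.** Under the assumptions of Lemma 2, for each $\sigma\in(0,1)$ there is a feedback $\mathfrak K$ such that:

1. All solutions of (1), (6) are non-Zeno, forward complete and satisfy (4).
2. For initial states in a compact set, $t_{n+1}-t_n\ge\tau_\sigma(x_n)$ whenever $x_n\ne0$. The constant $c$ in (10) depends on the set but not on $\sigma$.
3. If $(S_\alpha)$ holds, the dwell time on that set is at least $c'(1-\sigma)^{1/(1+\alpha)}$, with $c'>0$ independent of $\sigma$.

*Proof.* Define $\mathfrak K$ as in Theorem 1, using Lemma 2. The same argument gives (4), boundedness of solutions and statement 2. Statement 3 follows.

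Suppose that a solution is Zeno. Then all $x_n$ are nonzero and the numbers $h_n=t_{n+1}-t_n$ are summable. For large $n$, Lemma 2 gives $|x_{n+1}|\ge(1-Ch_n)|x_n|$, so $\inf_n|x_n|>0$. Hence $\bar\mu_\alpha(x_n)$ is bounded, and statement 2 contradicts $h_n\to0$. ∎

**Remark 1.** For exponential rates, (8) already implies $(S_0)$, since locally $p^2\le CV\le C'w$. The weaker conditions $(S_\alpha)$ therefore matter for slower rates. The improved dependence on $1-\sigma$ applies to exponential and slower rates alike.

**Remark 2.** In Theorem 2, $\mathfrak K(x)$ may be any solution $u\in U_x$ of the convex feasibility problem (A6). Setting up this problem requires bounds on local constants of the system, which the event-triggered algorithm of [4] does not need.

### D. Self-triggered and time-triggered control

Inequality (9) does not depend on how the next update is scheduled. Under the assumptions of Theorem 2, the self-triggered rule $t_{n+1}=t_n+\tau_\sigma(x_n)$ therefore provides (4) without Zeno behavior, by the same proof. Under those of Theorem 1, periodic sampling of $\mathfrak K$ provides (4) on a compact set of initial states, if the period does not exceed the bound found in its proof.

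## IV. Examples

In this section $x=r(\cos\varphi,\sin\varphi)^\top$, $V=r^2/2$, and $J$ is the rotation by $\pi/2$.

### A. A system that needs the redesign

Consider
$$\dot x=r^2Jx-r^4x+(0,\ x_2+u)^\top,\qquad U=\mathbb R,\quad \mathfrak U(x)=-x_2.\tag{11}$$
Here $w=r^6=\gamma(V)$ and $q\asymp r^3$ near the origin. Thus $(S_1)$ holds, whereas $\mu_0\asymp r^{-2}$.

Apply (6) with $\mathfrak K=\mathfrak U$, starting from $\varphi=\pi/4$ and a small radius $r_0$. On a fixed time interval the held input gives $|\xi(t)-\xi(0)|=O(tr_0^3)$. Hence $\zeta(t)=\xi_2(t)-\xi_2(0)$ satisfies $\dot\zeta\ge\zeta+r_0^3/2$, and
$$W=-|\xi|^6+\xi_2\zeta\ge-2r_0^6+tr_0^4/4.$$
So $t_1\le8r_0^2$, and the algorithm of [4] has no locally uniform dwell time.

Theorem 2 gives a dwell time of order at least $\sqrt{1-\sigma}$. Here an explicit choice is the familiar damping redesign $\mathfrak K(x)=-2x_2$, for which
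$$W(y,\mathfrak K(x))=-|y|^6-x_2^2+(y_2-x_2)^2.$$
For bounded $x$ and small $t$, we have $|\xi(t)|\ge|x|/2$ and $|\xi(t)-x|^2\le Ct^2(|x|^6+x_2^2)$. This gives (9) with $\tau=c\sqrt{1-\sigma}$. The proof of Lemma 2 produces a quadratic error of this kind for constrained inputs and discontinuous feedback.

### B. Optimality of the condition and of the number of events

Let $0\le a\le b$ be even integers with $b>0$. Consider the polynomial system
$$\dot x=(1-r^b)x+r^aJx+\begin{pmatrix}u_1&u_2\\u_2&-u_1\end{pmatrix}x,\qquad |u|\le1.\tag{12}$$
Take $\mathfrak U(x)=-(\cos2\varphi,\sin2\varphi)$ and $\mathfrak U(0)=0$. Then $\bar F=r^aJx-r^bx$ and $w=r^{b+2}=\gamma(V)$, where $\gamma(v)=(2v)^{1+b/2}$. Theorem 2 applies with $\alpha=1$.

Near the origin, $\mu_0\asymp r^{a-b}$ and $\mu_1\asymp r^{2a-b}$. So the theorem of [4] covers only $b=a$, while Theorem 1 covers $b\le2a$. For a piecewise constant input, let $N(T)<\infty$ be the number of updates in $(0,T]$.

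**Theorem 3.** For system (12) the following statements hold.

1. If $b>2a$, every piecewise constant input under which a nonzero solution tends to the origin satisfies $N(T)/T\to\infty$.
2. Let $b\ge2a$, $|x(0)|=1$, $\sigma\in[1/2,1)$ and $T\ge1$. Put $N_*=T^{3/2-a/b}/\sqrt{1-\sigma}$. The controller of Theorem 2 has $N(T)\le CN_*$, and every piecewise constant input that provides (5) has $N(T)\ge cN_*-2T$. The constants $c,C>0$ depend only on $a,b$.

*Proof.* Write $u=-|u|(\cos2\psi,\sin2\psi)$ and put
$$\lambda=1-|u|\cos2(\varphi-\psi)\in[0,2],\qquad s=|u|\sin2(\varphi-\psi).$$
Then $s^2\le1-(1-\lambda)^2\le2\lambda$. A nonzero solution never reaches the origin, and while $u$ is constant,
$$\dot r/r=\lambda-r^b,\qquad\dot\varphi=r^a+s,\qquad\dot s=2(1-\lambda)(r^a+s).\tag{13}$$

Suppose that $u$ is constant and $r\le1$ on an interval, shifted to be $[0,h]$, with $h\le1$. By (13),
$$2r^a=\dot s-2(1-\lambda)s+2\lambda r^a.$$
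Multiply by $\chi(t)=t(h-t)$ and integrate, moving the derivative from $s$ to $\chi$. We have $|\dot\chi|\le h$ and $0\le\chi\le h/4$, and both $|s|$ and $\lambda$ are at most $\sqrt{2\lambda}$. Therefore
$$\frac{h^3}{3}(\min r)^a\le2h\int_0^h\sqrt{2\lambda}\,dt\le2h\Big(2h\int_0^h\lambda\,dt\Big)^{1/2}.$$
Since $|\dot r/r|\le2$, we have $\max r\le e^2\min r$. Hence $\int_0^h\lambda r^{-2a}dt\ge c_0h^3$ with $c_0=e^{-4a}/72$.

Now let $\mathcal I$ be an interval of length $L$ that contains $N$ updates and on which $r\le1$. Split it into at most $N+L+1$ pieces of the kind just considered. Convexity of $h^3$ gives
$$\int_{\mathcal I}\lambda r^{-2a}dt\ge\frac{c_0L^3}{(N+L+1)^2}.\tag{14}$$

To prove statement 1, choose $T_0$ with $r\le1$ on $[T_0,\infty)$. On this ray, $Y=\int_r^1\varrho^{-2a-1}d\varrho$ is nonnegative and $\dot Y=r^{b-2a}-\lambda r^{-2a}$. Thus
$$\int_{T_0}^T\lambda r^{-2a}dt\le Y(T_0)+\int_{T_0}^Tr^{b-2a}dt=o(T),$$
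and (14) gives $N(T)/T\to\infty$.

To prove statement 2, put $Z=(r^{-b}-1)/b=\Gamma(1/2)-\Gamma(V)$. By (13), $\dot Z=1-\lambda r^{-b}$, and (5) means that $Z(t)\ge\sigma t$. Consequently
$$1+b\sigma t\le r(t)^{-b}\le1+bt,\qquad\int_0^T\lambda r^{-b}dt\le(1-\sigma)T.$$
On $[T/2,T]$ we have $r\le1$ and $r^{2a-b}\ge(T/2)^{1-2a/b}$. By (14),
$$(1-\sigma)T\ge\frac{c_0(T/2)^{4-2a/b}}{(N(T)+2T)^2},$$
which is the lower bound.

For the controller of Theorem 2, the bound $r^{-b}\le1+bT$ gives $\bar\mu_1(x_n)\le CT^{1-2a/b}$ whenever $t_n\le T$. By (10), each corresponding inter-event time is at least $c\sqrt{1-\sigma}\,T^{a/b-1/2}$. This gives the upper bound. ∎

The lower bound in statement 2 uses only (5), so it also applies to triggers that let $V$ increase temporarily. For $b=2a$, it shows that the order $\sqrt{1-\sigma}$ cannot be improved even for the long-run average inter-event time.

## V. Conclusion

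For the smooth affine systems considered here, the uniform angle condition of [4] can be replaced by $|\bar F|^2\le M|V'\bar F|$. With a smooth CLF and rate, the worst-case update frequency is governed by $|\bar F|/\sqrt{(1-\sigma)|V'\bar F|}$. The optimality statements concern classes of systems, and a particular system may allow longer inter-event times. Efficient computation of the redesigned feedback and extensions to output feedback are not addressed here.

## References

[1] Z. Artstein, "Stabilization with relaxed controls," *Nonlinear Anal.*, vol. 7, pp. 1163–1173, 1983.

[2] E. D. Sontag, "A 'universal' construction of Artstein's theorem on nonlinear stabilization," *Syst. Control Lett.*, vol. 13, pp. 117–123, 1989.

[3] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, pp. 1680–1685, 2007.

[4] A. V. Proskurnikov and M. Mazo Jr., "Lyapunov event-triggered stabilization with a known convergence rate," arXiv:1803.08980.

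[5] M. Hertneck, S. Linsenmayer and F. Allgöwer, "Nonlinear dynamic periodic event-triggered control with robustness to packet loss based on non-monotonic Lyapunov functions," arXiv:1908.11661.

[6] M. Hertneck, S. Linsenmayer and F. Allgöwer, "Model-based nonlinear periodic event-triggered control for continuous-time systems with sampled-data prediction," arXiv:2001.11721.

[7] P. Ong and J. Cortés, "Performance-barrier-based event-triggered control with applications to network systems," arXiv:2108.12702.

[8] A. V. Proskurnikov, "Does sample-time emulation preserve exponential stability?" in *Proc. HSCC*, 2020.

[9] M. Kishida, "Greedy synthesis of event- and self-triggered controls with control Lyapunov-barrier function," arXiv:2302.12435.

[10] D. Nešić and L. Grüne, "Lyapunov-based continuous-time nonlinear controller redesign for sampled-data implementation," *Automatica*, vol. 41, pp. 1143–1156, 2005.

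[11] L. Grüne, K. Worthmann and D. Nešić, "Continuous-time controller redesign for digital implementation: a trajectory based approach," *Automatica*, vol. 44, 2008.

[12] K. Fan, I. Glicksberg and A. J. Hoffman, "Systems of inequalities involving convex functions," *Proc. Amer. Math. Soc.*, vol. 8, pp. 617–622, 1957.

[13] G. J. Minty, "On the extension of Lipschitz, Lipschitz-Hölder continuous, and monotone functions," *Bull. Amer. Math. Soc.*, vol. 76, pp. 334–339, 1970.

[14] F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag and A. I. Subbotin, "Asymptotic controllability implies feedback stabilization," *IEEE Trans. Autom. Control*, vol. 42, pp. 1394–1407, 1997.

## Appendix A. Proofs of Lemmas 1 and 2

Both proofs replace inputs that work at individual points by one input that works on a whole ball, up to a convex penalty. The separation argument below is the alternative theorem of [12]. Applying it at a barycenter is modeled on Minty's approach to extension theorems [13].

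**Proposition 1.** Let $D\subseteq\mathbb R^d$ be convex, $U_0\subset\mathbb R^m$ compact and convex, and $P:D\to\mathbb R$ convex. Let $H(y,\cdot)$ be continuous and convex on $U_0$ for each $y\in D$. Suppose that for every $z\in D$ there are $u_z\in U_0$ and a row $\ell_z$ with
$$H(y,u_z)\le\ell_z(y-z)+P(y)+P(z)\qquad\forall y\in D.\tag{A1}$$
Then some $u\in U_0$ satisfies $H(y,u)\le2P(y)$ for all $y\in D$.

*Proof.* By compactness it suffices to treat finitely many points $y_1,\dots,y_n$. Put $h_i(u)=H(y_i,u)-2P(y_i)$. The set
$$\mathcal A=\{v\in\mathbb R^n:\ \exists u\in U_0\ \ \forall i\ \ v_i\ge h_i(u)\}$$
is closed, convex and upward closed. If $0\notin\mathcal A$, strict separation gives weights $\lambda_i\ge0$ with sum one such that $\sum\lambda_ih_i(u)>0$ for all $u\in U_0$. But for $z=\sum\lambda_iy_i$, (A1) and Jensen's inequality give
$$\sum\lambda_ih_i(u_z)\le P(z)-\sum\lambda_iP(y_i)\le0.$$
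Hence $0\in\mathcal A$. ∎

Assumption 1 and (8) hold in both lemmas. Fix $R\ge1$. On the ball of radius $2R$, let $\kappa>0$ be the common Lipschitz constant from Assumption 1, let $\nu>0$ be a Lipschitz constant of $V'$, and let $M\ge1$ be as in (8). Fix $x$ with $0<|x|\le R$ and put $p_*=p(x)$, so that $0<p_*\le\nu|x|$. The letter $C$ denotes constants that depend only on $R$ and the data, never on $x$.

For $u\in U_x$, the map $F(\cdot,u)$ is $\kappa$-Lipschitz on $D_x$. If $\alpha>0$, its Jacobian also has $\alpha$-Hölder constant at most $C$ there. Grönwall's inequality gives
$$|\xi(t|x,u)-x|\le2t|F(x,u)|\quad\text{if }\ \kappa t\le1,\ \ 2t|F(x,u)|\le|x|/2.\tag{A2}$$

Define the convex functions
$$\Psi(s)=p_*s^{1+\alpha}+s^2\quad(s\ge0),\qquad Q(y)=\Psi(|y-x|).$$
For $\lambda,s,s'\ge0$,
$$\Psi(\lambda s)\le\max\{\lambda^{1+\alpha},\lambda^2\}\Psi(s),\qquad\Psi(s+s')\le2\Psi(s)+2\Psi(s').\tag{A3}$$

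**Proposition 2.** For $z\in D_x$ and $u\in U_x$ there is a row $\ell_{z,u}$, with $|\ell_{z,u}|\le\kappa p(z)$ and $\ell_{z,u}=0$ if $\alpha=0$, such that for all $y\in D_x$
$$|W(y,u)-W(z,u)-\ell_{z,u}(y-z)|\le C\big(Q(y)+Q(z)\big)+\nu|F(z,u)||y-z|.\tag{A4}$$
If $\alpha>0$, $V\in C^{2,\alpha}$ and $u=\mathfrak U(z)$, then (A4) holds without its last term for another choice of the row. Moreover, for a constant $C_0\ge1$,
$$\Psi(|F(x,\mathfrak U(z))|)\le C_0\big(\mu_\alpha(z)w(z)+Q(z)\big).\tag{A5}$$

*Proof.* Put $\Delta F=F(y,u)-F(z,u)$ and $\Delta V'=V'(y)-V'(z)$. Then
$$W(y,u)-W(z,u)=V'(z)\Delta F+\Delta V'\Delta F+\Delta V'F(z,u).$$
For $\alpha>0$ take $\ell_{z,u}=V'(z)F'_x(z,u)$. For every $\alpha\in[0,1]$, the sum of the first two terms differs from $\ell_{z,u}(y-z)$ by at most
$$C\big(p(z)|y-z|^{1+\alpha}+|y-z|^2\big).$$
Since $p(z)\le p_*+\nu|z-x|$ and $|y-z|\le R$, this is at most $C(\Psi(|y-z|)+|z-x|^2)$, and hence at most $C(Q(y)+Q(z))$. The third term gives the last term of (A4).

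If $V\in C^{2,\alpha}$ and $u=\mathfrak U(z)$, the third term is linear in $y-z$ up to an error $Cq(z)|y-z|^{1+\alpha}$. By (8), this error has the form already estimated.

Finally, $|F(x,\mathfrak U(z))|\le q(z)+\kappa|z-x|$. Since $q$ is bounded and $p_*\le p(z)+\nu|z-x|$,
$$\Psi(q(z))\le\mu_\alpha(z)w(z)+\nu|z-x|q(z)^{1+\alpha}\le\mu_\alpha(z)w(z)+C\big(q(z)^2+|z-x|^2\big).$$
Now (A5) follows from $q^2\le\mu_\alpha w$ and (A3). ∎

### A. The proof of Lemma 2

Here the constants do not depend on $\sigma$. Put $\eta=C_0^{-1}\min\{1,(1-\sigma)/\bar\mu_\alpha(x)\}$ and
$$H(y,u)=W(y,u)+\sigma\gamma(V(y))+\eta\Psi(|F(x,u)|).$$
This function is convex in $u$, because $F$ is affine in $u$ and $\Psi$ is convex and increasing. For $z\in D_x$, (2) and (A5) give
$$H(z,\mathfrak U(z))\le-w(z)+\sigma w(z)+(1-\sigma)w(z)+Q(z)=Q(z).$$
The last term of $H$ does not depend on $y$. By Proposition 2 and $\gamma\circ V\in C^{1,1}$, inequality (A1) therefore holds on $D_x$ with $u_z=\mathfrak U(z)$ and $P=CQ$. Proposition 1 gives $u\in U_x$ with
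$$W(y,u)+\sigma\gamma(V(y))+\eta\Psi(|F(x,u)|)\le C_1\Psi(|y-x|)\qquad\forall y\in D_x,\tag{A6}$$
where $C_1$ is independent of $x$ and $\sigma$.

Taking $y=x$ shows that $W(x,u)<0$, so $F(x,u)\neq0$. By affinity and (8),
$$|F(x,u)|\le\sup_{z\in D_x}\big(q(z)+\kappa|z-x|\big)\le C|x|.$$
Thus (A2) applies on an interval $[0,c]$ with $c\le1/2$, on which $\xi(t)\in D_x$ and $|\xi(t)-x|\le Ct|x|$. On this interval, (A2), (A3) and (A6) give
$$W(\xi(t),u)+\sigma\gamma(V(\xi(t)))\le\big(C_1(2t)^{1+\alpha}-\eta\big)\Psi(|F(x,u)|).$$
Decrease $c$ so that $C_0C_1(2c)^{1+\alpha}<1$. The right-hand side is then negative for $t\le\tau_\sigma(x)$. ∎

### B. The proof of Lemma 1

Here the constants may depend on $\sigma$. Increase $M$ so that $\mu_\alpha(z)\le M$ for $0<|z|\le2R$. Put
$$\delta=\frac{1-\sigma}{4},\qquad\sigma'=1-3\delta>\sigma,\qquad\eta=\frac{\delta}{C_0M},\qquad\rho=\frac{p_*}{2\nu}\le\frac{|x|}{2}.$$

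*Step 1: choice of a level.* Since $\gamma$ is only continuous, we take inputs from a nearby level set, selected by a Lipschitz envelope of $\gamma$. Borrowing the input of a nearby point selected by an envelope is an idea used in [14].

Let $D=\{y:|y-x|\le\rho/8\}$ and $I=\{v\ge0:|v-V(x)|\le p_*\rho/4\}$. Let $\Lambda>0$ be a constant, to be fixed in Step 2. Let $v_*$ maximize $\gamma(v)-\Lambda|v-V(x)|$ over $I$, and put $\gamma_*=\gamma(v_*)$. The maximum is at least $\gamma(V(x))>0$, so $\gamma_*>0$ and
$$|v_*-V(x)|\le\gamma_*/\Lambda,\qquad\gamma(v)\le\gamma_*+\Lambda|v-V(x)|\quad\forall v\in I.\tag{A7}$$

Put $\mathbf e=V'(x)^\top/p_*$. On the ball $|y-x|\le\rho$ we have $V'(y)\mathbf e\ge p_*/2$ and $p(y)\le3p_*/2$. For $z\in D$ it follows that $|V(z)-V(x)|\le3p_*\rho/16$. Hence $V(z)\in I$ and $|V(z)-v_*|\le7p_*\rho/16$. Moving from $z$ along $\pm\mathbf e$ by at most $7\rho/8$, we reach a point $\hat z$ with
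$$|\hat z-x|\le\rho,\qquad V(\hat z)=v_*,\qquad p_*|\hat z-z|\le2|V(z)-v_*|.$$

Define the convex function $P_0(y)=Q(y)+|V'(x)(y-x)|$. Then $|V(z)-V(x)|\le CP_0(z)$. Also $\Psi(|\hat z-z|)\le Cp_*|\hat z-z|$, since $|\hat z-z|\le\rho$. By (A3) and (A7),
$$p_*|\hat z-z|+Q(\hat z)\le C\big(\gamma_*/\Lambda+P_0(z)\big),\tag{A8}$$
where $C$ does not depend on $\Lambda$.

*Step 2: choice of the input.* For $z\in D$ put $u_z=\mathfrak U(\hat z)$ and $\ell_z=\ell_{\hat z,u_z}$, so that $|\ell_z|\le2\kappa p_*$. For $y\in D$, Young's inequality with $q^2\le Mw$, and (A5), give respectively
$$\nu q(\hat z)|y-\hat z|\le\delta w(\hat z)+C\big(Q(y)+Q(\hat z)\big),\qquad\eta\Psi(|F(x,u_z)|)\le\delta w(\hat z)+Q(\hat z).$$
Apply (A4) at the point $\hat z$. Using these two bounds, $w(\hat z)\ge\gamma_*$ and (A8), we obtain
$$W(y,u_z)+\eta\Psi(|F(x,u_z)|)\le-(1-2\delta)\gamma_*+\ell_z(y-z)+C_2\big(\gamma_*/\Lambda+P_0(y)+P_0(z)\big),$$
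where $C_2$ depends on neither $x$ nor $\Lambda$.

Fix $\Lambda=C_2/\delta$. Then (A1) holds with $P=C_2P_0$ and $H(y,u)=W(y,u)+\sigma'\gamma_*+\eta\Psi(|F(x,u)|)$. Hence there is $u\in U_x$ with
$$W(y,u)+\sigma'\gamma_*+\eta\Psi(|F(x,u)|)\le2C_2P_0(y)\qquad\forall y\in D.\tag{A9}$$
For $\alpha>0$ this is Proposition 1. For $\alpha=0$ no convexity is needed: $\ell_z=0$ and $P_0(x)=0$, so the input $u_z$ with $z=x$ works.

*Step 3: the decay rate changes slowly.* Put $s=|F(x,u)|$ and $E=-W(x,u)$. Taking $y=x$ in (A9) gives
$$E\ge\sigma'\gamma_*+\eta\Psi(s)>0.\tag{A10}$$
In particular $\eta s^2\le E\le p_*s$, so $s\le2\nu\rho/\eta$. With $\theta=\min\{1,\eta/(16\nu)\}$ we have $\theta s\le\rho/8$.

Let $0<\lambda\le\theta$ and let $h\in\mathbb R^d$ satisfy $|h|\le\lambda s$. Then $x+h\in D$, and both $Q(x+h)$ and $s|h|$ are at most $\lambda E/\eta$. By (A4) with $z=x$,
$$|W(x+h,u)+E-\ell_{x,u}h|\le C\lambda E.\tag{A11}$$
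As in Glaeser's inequality for nonnegative functions, a one-sided bound now controls the linear term. For $|h|\le\theta s$, (A9) and (A11) give $\ell_{x,u}h\le C(E+|V'(x)h|)$. For $|h|\le\lambda s$, applying this to $\pm\theta h/\lambda$ gives $|\ell_{x,u}h|\le C(\lambda E+|V'(x)h|)$. Together with (A11), this yields
$$|W(x+h,u)+E|\le C\big(\lambda E+|V'(x)h|\big)\qquad\text{for }|h|\le\lambda s.\tag{A12}$$

Let $0<t\le\min\{\theta/2,1/\kappa\}$. By (A2), inequality (A12) applies to $h=\xi(t)-x$ with $\lambda=2t$. Put $\Delta(t)=V(\xi(t))-V(x)$. Since $|V'(x)h|\le|\Delta|+\nu|h|^2\le|\Delta|+CtE$, we get
$$|\dot\Delta+E|\le C(tE+|\Delta|),\qquad\Delta(0)=0.$$
Grönwall's inequality gives $|\Delta(t)|\le CtE$, and therefore $W(\xi(t),u)=\dot\Delta\le-E+CtE$. Since $V(\xi(t))\in I$, (A7) and (A10) give $\gamma(V(\xi(t)))\le E/\sigma'+CtE$. Both bounds also hold at $t=0$. Hence
$$W(\xi(t),u)+\sigma\gamma(V(\xi(t)))\le E\big(-1+\sigma/\sigma'+Ct\big).$$
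The right-hand side is negative on an interval $[0,\tau]$ whose length does not depend on $x$. ∎

## Appendix B. Discussion on Assumption 2

This appendix shows that the dependence on $\alpha$ is sharp and that convexity of $U$ cannot be omitted. Let $0\le a\le b$ be even integers and let $k,\beta\ge1$. Consider the planar system
$$\dot r=-r^{b+1}+r^kh(\varphi,u),\qquad\dot\varphi=r^a,\tag{B1}$$
with $V=r^2/2$ and $\gamma(V)=r^{b+2}$. Assume that $|h|\le2$ and
$$\max\{h(\delta,u),h(-\delta,u)\}\ge(\sin\delta)^\beta\qquad\forall u\in U,\ \delta\in[0,1].$$

**Proposition 3.** There is $C>0$ with the following property. If $\sigma\in(0,1)$, $r_0\in(0,1]$ and
$$T:=C\big((1-\sigma)r_0^{\,b+1-k-\beta a}\big)^{1/\beta}\le1,$$
then there is a point with $|x|=r_0$ from which no constant input provides (4) on $[0,T]$.

*Proof.* Put $j=b+1-k$. For (B1), inequality (4) reads $h(\varphi,u)\le(1-\sigma)r^j$. Let
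$$\delta=4e^{3|j|}\big((1-\sigma)r_0^j\big)^{1/\beta},\qquad T=2\delta(e^3/r_0)^a.$$
This $T$ has the stated form, and $T\le1$ implies $\delta\le1/2$.

Start at $r=r_0$, $\varphi=-\delta$, and suppose that a constant input provides (4) on $[0,T]$. Then $-3r\le\dot r\le0$, so $e^{-3}r_0\le r\le r_0$, and $\varphi$ reaches $\delta$ by time $T$. At one of the angles $\pm\delta$ we have $h\ge(\delta/2)^\beta>(1-\sigma)r^j$, a contradiction. ∎

*The role of $\alpha$.* Let $0\le\alpha<1$ and $a\ge\alpha/(1-\alpha)$. Take $U=[-1,1]$, $k=\beta=1+\alpha$ and $h=|\sin\varphi|^{1+\alpha}+u\sin\varphi$. In Cartesian coordinates,
$$f(x)=r^aJx-r^bx+|x_2|^{1+\alpha}x/r,\qquad g(x)=r^{\alpha-1}x_2x,$$
with $f(0)=g(0)=0$. The non-polynomial terms are positively homogeneous of degree $1+\alpha$ and are $C^{1,\alpha}$ away from the origin. Hence $f,g\in C^{1,\alpha}$ if $\alpha>0$. For $\alpha=0$ they are locally Lipschitz.

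The feedback $\mathfrak U=-\operatorname{sgn}(\sin\varphi)|\sin\varphi|^\alpha$, with $\mathfrak U(0)=0$, cancels $h$. It gives $\mu_\alpha\asymp r^{\alpha+(1+\alpha)a-b}$ for $r\le1$. The time in Proposition 3 therefore satisfies
$$T\asymp\big((1-\sigma)/\mu_\alpha(x)\big)^{1/(1+\alpha)}.$$
For $0<\alpha<1$ this matches (10) in both $\sigma$ and $|x|$. For $0\le\alpha<1$, Theorem 1 and Proposition 3 together show that a system of this family admits (4) with a locally uniformly positive dwell time if and only if $(S_\alpha)$ holds. For $\alpha=1$, the same equivalence holds in the family (12), by Theorems 1 and 3.

*The role of convexity.* Consider the polynomial system
$$\dot x=r^2Jx-r^4x+ux_2x,\qquad U=\{-1,1\},$$
with $\mathfrak U=-1$ for $x_2>0$ and $\mathfrak U=1$ otherwise. Here $w=r^6+r^2|x_2|$ and $q^2=r^6+w(r^4+|x_2|)$, so $(S_1)$ holds. All assumptions of Theorem 1 with $\alpha=1$ are satisfied except convexity of $U$. Proposition 3 applies with $a=2$, $b=4$, $k=2$, $\beta=1$ and $h=u\sin\varphi$, and gives $T=C(1-\sigma)r_0$. Thus no controller with piecewise constant input provides (4) with a locally uniformly positive dwell time.
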